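\documentclass[12pt,a4paper]{article}
\usepackage{amsthm,amsmath,amssymb,hyperref}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\orbit}{\mathcal{O}}
\newcommand{\fcham}{\mathcal{C}}
\newcommand{\transp}{^{\mathrm{T}}}
\renewcommand{\phi}{\varphi}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\dist}{d}

\title{Orbital Geometry of the Schur--Ostrowski Criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Eberhard and Roshchina showed that Lewis's subdifferential formula extends to the Schur convex functions of a finite reflection group. We ask for which orthogonal groups the inner product identity in that formula conversely forces Schur convexity. For a compact group this happens exactly when the majorisation order has no gaps. We determine all finite groups with this property: they are the extensions of reflection groups by central symmetries of mutually orthogonal subspaces that preserve a chamber. In multivariate majorisation the property holds for every number of columns only for the groups that induce products of Loewner orders. For two columns, a connected irreducible group in dimension at least two has it if and only if it is transitive on the sphere.
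\end{abstract}

\section{Introduction}

The criterion of Schur and Ostrowski recognises a global property of a function from its derivatives: a smooth symmetric function is monotone with respect to majorisation if and only if at each point the coordinates of the gradient are ordered in the same way as the coordinates of the point \cite[Chapter~3]{MOA}. The same alignment appears in the work of Lewis \cite{Lewis} on subgradients of invariant convex functions. Eberhard and Roshchina \cite[Theorem~4 and Lemma~8]{ER} noticed that convexity is not needed there. If $f$ is Schur convex with respect to a finite reflection group, and $\check x$ denotes the representative of $x$ in the fundamental chamber, then the proximal subdifferential satisfies
\begin{equation}\label{eq:lewis}
y\in\partial_p f(x)\quad\iff\quad \check y\in\partial_p f(\check x)\ \text{ and }\ \langle \check x,\check y\rangle=\langle x,y\rangle .
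\end{equation}
The last identity says that $x$ maximises $\langle\cdot,y\rangle$ over its orbit, and in this form it makes sense for every compact group, with or without a chamber. Our goal is to find out for which groups it characterises Schur convexity. We call them Schur--Ostrowski groups.

The closest earlier work is that of Eaton and Perlman \cite{EP}, who proved the smooth criterion for closed groups generated by reflections. The use of polygonal paths in the convex hull of an orbit, on which we also rely, comes from their paper and ultimately from the $T$-transforms of Hardy, Littlewood and P\'olya. The criterion extends to group induced cone orderings, or Eaton triples \cite{Eaton,Niezgoda}, and Niezgoda \cite{Niezgoda} showed that the conditions he uses characterise these orderings. A finite group induces a cone ordering only if it is a reflection group \cite{Steerneman}, and Larotonda and Tam \cite{LT} have recently identified the groups of all Eaton triples as the polar groups whose Weyl group is a reflection group. On the negative side, it is known that multivariate majorisation is not generated by $T$-transforms \cite[Chapter~15]{MOA}. We have not found in the literature a description of the groups for which alignment alone suffices.

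This class turns out to be strictly larger than that of cone orderings. We prove that a compact group belongs to it if and only if every face of positive dimension of the convex hull of an orbit has a nontrivial symmetry in the group, and that otherwise the criterion fails already for a polynomial (Theorem~\ref{thm:criterion}). Our main result, Theorem~\ref{thm:finite}, determines all finite Schur--Ostrowski groups. It shows, for example, that every finite group with a reflection subgroup of index two qualifies, and that the only transitive permutation groups that do are $S_n$ and $S_{n/2}\wr S_2$. It also settles the question for all polar groups. In the multivariate case we determine the compact groups that satisfy the criterion for every number of columns (Theorem~\ref{thm:multi}), and the connected irreducible groups that satisfy it for two (Corollary~\ref{cor:two}). For the remaining infinite groups we have the test of Theorem~\ref{thm:criterion}, but no list.

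Section~\ref{sec:major} contains the definitions and some standard facts. The general criterion is proved in Section~\ref{sec:faces}, and Section~\ref{sec:finite} deals with finite groups. Section~\ref{sec:multi} concerns multivariate majorisation.

We use the Euclidean inner product and norm, and write $\co C$ and $\ri C$ for the convex hull and the relative interior of $C$, $\dist(x,C)$ for the distance to $C$, and $\R_{+\infty}=\R\cup\{+\infty\}$. Everywhere $G$ is a closed subgroup of $O(n)$, and $\orbit(x)=Gx$ and $C_G(x)$ are the orbit and the stabiliser of $x$. A reflection always has a hyperplane as its mirror.

\section{Group majorisation}\label{sec:major}

We write $z\preceq x$ if $z\in\co\orbit(x)$. This is a preordering. In terms of the support function $m(x,y)=\max_{g\in G}\langle gx,y\rangle$ it says that $m(z,\cdot)\le m(x,\cdot)$, so it is a closed relation. For a convex combination $z=\sum_i\lambda_i g_ix$ we have
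\begin{equation}\label{eq:variance}
\|x\|^2-\|z\|^2=\sum_i\lambda_i\|g_ix-z\|^2 .
\end{equation}
Hence either $z\in\orbit(x)$ or $\|z\|<\|x\|$, and in the latter case we write $z\prec x$. A pair $z\prec x$ is a \emph{gap} if there is no $w$ with $z\prec w\prec x$. A function $f:\R^n\to\R_{+\infty}$ is \emph{Schur convex} if $z\preceq x$ implies $f(z)\le f(x)$. Such a function is invariant.

Recall that $y\in\partial_pf(x)$ if $f(x)$ is finite and for some $\sigma\geq 0$
\[
f(u)\ge f(x)+\langle y,u-x\rangle-\sigma\|u-x\|^2\quad\text{for all $u$ near $x$}.
\]
The proximal normal cone $\hat N_C(x)$ of a closed set is the proximal subdifferential of its indicator function. The vectors aligned with $x$ form the convex cone
\[
K(x)=\{y\mid\langle y,x-gx\rangle\ge0\ \ \forall g\in G\}=\{y\mid \langle x,y\rangle=m(x,y)\},
\]
which contains $x$. Taking $u=x+t(gx-x)$ with $t\downarrow0$, we see that every Schur convex function satisfies
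\begin{equation}\label{eq:aligned}
\partial_pf(x)\subset K(x)\qquad\forall x\in\R^n .
\end{equation}

\begin{definition}
We call $G$ a \emph{Schur--Ostrowski group} if every invariant lower semicontinuous function $f:\R^n\to\R_{+\infty}$ that satisfies \eqref{eq:aligned} is Schur convex.
\end{definition}

For a closed subgroup $H\subset G$ let $\pi_H$ be the orthogonal projection onto the subspace fixed by $H$. It is the Haar average of $H$, so $\pi_H\in\co H$. By a \emph{transfer} we mean a matrix
\[
T=(1-t)I+t\pi_H,\qquad t\in[0,1].
\]
When $H$ is generated by a transposition of coordinates, this is a classical $T$-transform.

Faces are understood as in \cite[Section~18]{Rockafellar}: they need not be exposed, and the whole set is a face. Every point of a convex set lies in the relative interior of exactly one face.

\begin{lemma}\label{lem:face}
Let $F$ be a face of $\co\orbit(x)$. If $g\in G$ maps a point of $\ri F$ into $F$, then $gF=F$.
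\end{lemma}
\begin{proof}
The relative interior of the face $gF$ meets $F$, so $gF\subset F$. The two faces have equal dimensions, hence coincide.
\end{proof}

A finite reflection group acts simply transitively on its chambers, and a closed chamber meets each orbit exactly once \cite[Section~1.12]{Humphreys}. We also need the following result of \cite{EP} (see \cite[Lemma~6]{ER}).

\begin{lemma}\label{lem:chamber}
Let $W$ be a finite reflection group with a closed chamber $\fcham$, and let $x,y\in\fcham$. The maximum of $\langle\cdot,y\rangle$ on $Wx$ equals $\langle x,y\rangle$, and it is attained exactly on $C_W(y)x$.
\end{lemma}

\section{Proximal normals and faces}\label{sec:faces}

In this section we translate the Schur--Ostrowski property into the geometry of orbits. The result is as follows.

\begin{theorem}\label{thm:criterion}
For a closed subgroup $G\subset O(n)$ the following are equivalent:
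\begin{itemize}
\item[(i)] $G$ is a Schur--Ostrowski group;
\item[(ii)] if $C$ is closed and invariant, and $\hat N_C(x)\subset K(x)$ for all $x\in C$, then $\co\orbit(x)\subset C$ for all $x\in C$;
\item[(iii)] every invariant polynomial $f$ with $\nabla f(x)\in K(x)$ for all $x$ is Schur convex;
\item[(iv)] there are no gaps;
\item[(v)] for every $x$ and every face $F$ of $\co\orbit(x)$ with $\dim F\geq1$, some $g\in G$ maps $F$ onto itself without fixing it pointwise;
\item[(vi)] whenever $z\preceq x$, we have $z=T_r\cdots T_1gx$ for some $g\in G$ and $r\le n$ transfers $T_1,\dots,T_r$.
\end{itemize}
\end{theorem}

We prepare the proof with three lemmas. The first is an instance of the monotonicity criteria in \cite[Chapter~4]{CLSW}; a direct argument is short.

\begin{lemma}\label{lem:transfer}
If $f:\R^n\to\R_{+\infty}$ is lower semicontinuous and satisfies \eqref{eq:aligned}, then $f(Tx)\le f(x)$ for every $x$ and every transfer $T$.
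\end{lemma}
\begin{proof}
Assume that $f(x)$ is finite. Put $\pi=\pi_H$ and $w_t=\pi x+e^{-t}(x-\pi x)$ for $t\ge0$. Let $B$ be the closed ball of radius $\|x\|+1$ about the origin, and consider the continuous function
\[
f_\lambda(w)=\min_{u\in B}\Big(f(u)+\frac{1}{2\lambda}\|w-u\|^2\Big),
\]
where $\lambda>0$ is so small that $\min_Bf+1/(2\lambda)>f(x)+1$. Suppose that $f_\lambda(w_t)\le f(x)+1$. Then a minimiser $u$ for $w_t$ has $\|u-w_t\|<1$, so it is interior to $B$, and $y=(w_t-u)/\lambda\in\partial_pf(u)$. By \eqref{eq:aligned} we have $\langle y,u-\pi u\rangle\ge0$, hence
\[
-\langle y,\dot w_t\rangle=\langle y,w_t-\pi w_t\rangle=\langle y,u-\pi u\rangle+\lambda\|y-\pi y\|^2\ge0 .
\]
Using the same $u$ to estimate $f_\lambda(w_{t+s})$ from above, we find that the upper right Dini derivative of $f_\lambda(w_t)$ is nonpositive at every such $t$. Since $f_\lambda(w_0)\le f(x)$, it follows that $f_\lambda(w_t)\le f(x)$ for all $t\geq0$. By lower semicontinuity $f_\lambda\to f$ pointwise on $B$ as $\lambda\downarrow0$, so $f(w_t)\le f(x)$. Letting $t\to\infty$ we also get $f(\pi x)\le f(x)$.
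\end{proof}

\begin{lemma}\label{lem:polynomial}
If there is a gap, then there is an invariant polynomial $q$ with $\nabla q(w)\in K(w)$ for all $w$ which is not Schur convex.
\end{lemma}
\begin{proof}
Let $z\prec x$ be a gap, scaled so that $\|x\|<1$. Let $\mathcal M$ be the set of smooth invariant functions with $\nabla\phi(w)\in K(w)$ for all $w$. It contains the smooth invariant convex functions, and it is closed under sums, products of nonnegative members, and composition with smooth nondecreasing functions. If $u\not\preceq v$, then some nonnegative member of $\mathcal M$ is positive at $u$ and vanishes near $v$. Indeed, mollifying $\dist(\cdot,\co\orbit(v))$ with a radial kernel gives a smooth invariant convex function that is larger at $u$ than at $v$, and we compose it with a suitable nondecreasing function.

Choose $\|z\|<r_1<r_2<\|x\|$ and let $S=\{w\mid r_1\le\|w\|\le r_2\}$. Each $w\in S$ satisfies $w\not\preceq x$ or $z\not\preceq w$. In the first case take a nonnegative $\alpha_w\in\mathcal M$ that is positive at $w$ and zero at $x$. In the second take a nonnegative $\beta_w\in\mathcal M$ that is positive at $z$ and zero near $w$. By compactness there are a finite sum $\alpha$ of the $\alpha_w$ and a finite product $\beta$ of the $\beta_w$ such that $S$ is covered by $\{\alpha>0\}$ and the interior of $\{\beta=0\}$. After multiplying $\alpha$ by a constant we have $\alpha\ge\beta$ on $S$. Let $\chi$ be smooth and nondecreasing, equal to $0$ below $r_1^2$ and to $1$ above $r_2^2$, and put
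\[
f(w)=\chi(\|w\|^2)\alpha(w)+\big(1-\chi(\|w\|^2)\big)\beta(w).
\]
Then $\nabla f(w)=\chi\nabla\alpha+(1-\chi)\nabla\beta+2\chi'\cdot(\alpha-\beta)w\in K(w)$. Thus $f\in\mathcal M$, while $f(z)>0=f(x)$.

It remains to replace $f$ by a polynomial. For every smooth invariant $h$, Taylor's formula on $[w,gw]$ gives
\begin{equation}\label{eq:taylor}
|\langle\nabla h(w),w-gw\rangle|\le\tfrac12\|w-gw\|^2\max_{\|u\|\le\|w\|}\|\nabla^2h(u)\| ,
\end{equation}
whereas $\langle 2w,w-gw\rangle=\|w-gw\|^2$. Let $\varepsilon=f(z)/4$. By approximation and averaging over $G$ there is an invariant polynomial $p$ with $|p-f|\le\varepsilon$ and $\|\nabla^2(p-f)\|\le\varepsilon$ on the ball of radius $2$. Put
\[
q(w)=p(w)+\varepsilon\|w\|^2+\|w\|^{2N}.
\]
For $\|w\|\le2$ we get $\nabla q(w)\in K(w)$ from \eqref{eq:taylor} with $h=p-f$. For $\|w\|>2$ we get it from \eqref{eq:taylor} with $h=p$ once $N$ is large, because $\nabla^2p$ has polynomial growth. For large $N$ we also have $q(x)<3\varepsilon\le q(z)$.
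\end{proof}

\begin{lemma}\label{lem:gap}
Let $F$ be a face of $\co\orbit(x)$ with $\dim F\ge1$. If every $g\in G$ with $gF=F$ fixes $F$ pointwise, then there is a gap.
\end{lemma}
\begin{proof}
Take $z\in\ri F$, and let $\rho>0$ be its distance from the relative boundary of $F$. Suppose that $z\prec w\preceq x$, and write $z=\sum_i\lambda_ig_iw$ as a convex combination with positive coefficients. As $F$ is a face, all $g_iw$ lie in $F$. If some $g_iw$ were in $\ri F$, then each $g_jg_i^{-1}$ would preserve $F$ by Lemma~\ref{lem:face}, and so would fix $g_iw$. This would give $z=g_iw$, contrary to $z\prec w$. Hence all $g_iw$ lie on the relative boundary, and $\|w\|^2\ge\|z\|^2+\rho^2$ by \eqref{eq:variance}.

It follows that $\{w\mid z\prec w\preceq x\}$ is compact. It contains $x$, since $z$ is not an extreme point. An element of this set of least norm forms a gap with $z$.
\end{proof}

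\begin{proof}[Proof of Theorem~\ref{thm:criterion}]
Applying (i) to indicator functions gives (ii). To deduce (iii) from (ii), let $C$ be a sublevel set of the polynomial $f$, and let $w\in C$ and $g\in G$. The curve $w_t=e^{t(g-I)}w$ satisfies $\dot w_t=gw_t-w_t$, so $f$ does not increase along it, and it stays in $C$ for $t\geq0$. Hence $\langle y,gw-w\rangle\le0$ for all $y\in\hat N_C(w)$. By (ii) every sublevel set contains the convex hulls of its orbits, that is, $f$ is Schur convex. The implications (iii)$\Rightarrow$(iv), (iv)$\Rightarrow$(v) and (vi)$\Rightarrow$(i) follow from Lemmas~\ref{lem:polynomial}, \ref{lem:gap} and~\ref{lem:transfer} respectively.

Finally assume (v), and let $F$ be the face of $\co\orbit(x)$ with $z\in\ri F$. We show by induction that $\dim F$ transfers suffice in (vi). If $\dim F=0$, then $z\in\orbit(x)$. Otherwise let $H=\{h\in G\mid hF=F\}$ and $\pi=\pi_H$, so that $\pi F\subset F$. If $z\ne\pi z$, put $e=z-\pi z$. If $z=\pi z$, use (v) to choose $e=u-hu\neq0$ with $u\in F$ and $h\in H$. In both cases $e$ is parallel to $F$ and $\pi e=0$. The ray from $z$ in the direction $e$ meets the relative boundary of $F$ at a point $w$. We have $\pi w=\pi z$ and $z\in[w,\pi w]$, so $z=Tw$ for a transfer $T$, and $w$ lies in a face of smaller dimension.
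\end{proof}

By (iv), the Schur--Ostrowski property depends only on the orbits of $G$, and it is inherited by the restriction of $G$ to an invariant subspace.

\section{Finite groups}\label{sec:finite}

Let $G$ be finite, let $W$ be the normal subgroup generated by all reflections in $G$, and let $\fcham$ be a closed chamber of $W$ (the whole space if $W$ is trivial). Since $W$ is simply transitive on its chambers,
\[
G=W\rtimes\Gamma,\qquad\text{where }\ \Gamma=\{g\in G\mid g\fcham=\fcham\},
\]
and $\Gamma$ contains no reflections. The \emph{central symmetry of a subspace} $E$ is the map equal to $-I$ on $E$ and to $I$ on $E^\perp$. This section is devoted to the following classification.

\begin{theorem}\label{thm:finite}
A finite group $G\subset O(n)$ is a Schur--Ostrowski group if and only if $\Gamma$ is generated by the central symmetries of a (possibly empty) family of mutually orthogonal subspaces.
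\end{theorem}

We first remove the reflections. Below, (v) refers to Theorem~\ref{thm:criterion}.

\begin{lemma}\label{lem:reduction}
The group $G$ satisfies (v) if and only if $\Gamma$ does.
\end{lemma}
\begin{proof}
Suppose that $\Gamma$ satisfies (v), and let $F$ be a face of the polytope $\co Gx$ with $\dim F\ge1$. Moving $x$ and $F$ by elements of $W$, we may assume that $x\in\fcham$ and that $F$ is exposed by some $y\in\fcham$ (possibly zero). Let $F_0$ be the face of $\co\Gamma x$ exposed by $y$. Since $\Gamma x\subset\fcham$, Lemma~\ref{lem:chamber} gives $F=\co(C_W(y)F_0)$. Thus $C_W(y)$ preserves $F$. Either it moves a point of $F$, or $F=F_0$ and we use an element of $\Gamma$.

Conversely, suppose that $G$ satisfies (v). Averaging gives a point in the interior of $\fcham$ fixed by $\Gamma$; call it $c$. Adding a large multiple of $c$ to $x$ merely translates $\co\Gamma x$ by a fixed vector, so we may assume that this polytope lies in the interior of $\fcham$. By Lemma~\ref{lem:chamber} it is the face of $\co Gx$ exposed by $c$. Its faces are therefore faces of $\co Gx$, and an element of $G$ that preserves one of them preserves $\fcham$.
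\end{proof}

For the next two lemmas we assume that \emph{$G$ is finite, contains no reflections, and satisfies (v)}. For an involution $a\in G$ the orthogonal projection $P_a=(I-a)/2$ then has rank at least two.

Let $R$ be the set of rational linear combinations of elements of $G$. Call $x$ \emph{generic} if for all $A,B\in R$ we have $Ax=0$ only when $A=0$, and $Ax,Bx$ are linearly dependent only when $Au,Bu$ are linearly dependent for all $u$. This excludes countably many proper algebraic sets, so generic points are dense. They have trivial stabilisers, and their orbits consist of generic points. For generic $x$, $A\in R$ and an involution $a$,
\begin{equation}\label{eq:rigid}
Ax\in\R P_ax\quad\Longrightarrow\quad A\in\R P_a .
\end{equation}
This is the familiar argument on locally proportional operators. We have $Au=\lambda(u)P_au$ whenever $P_au\ne0$. If $P_au$ and $P_av$ are independent, then $\lambda(u)=\lambda(u+v)=\lambda(v)$. As the rank is at least two, $\lambda$ is constant, and \eqref{eq:rigid} follows by continuity.

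If $x$ is generic and $[x,ax]$ is an edge of $\co\orbit(x)$, then by (v) some element of $G$ swaps its endpoints. Since the stabiliser of $x$ is trivial, this element is $a$, and $a^2=I$. We call $a$ the \emph{flip} of the edge.

\begin{lemma}\label{lem:twoface}
Let $x$ be generic, let $F$ be a two-dimensional face of $\co\orbit(x)$, and let $L$ be the linear plane parallel to $F$. For every edge $[v,av]$ of $F$ we have $P_aL=\R P_av$.
\end{lemma}
\begin{proof}
Let $c\in\ri F$ be the average of the vertices of $F$. It suffices to prove that the flip of every edge of $F$ preserves $F$. Indeed, if $aF=F$, then $a$ fixes both $c$ and the midpoint of the edge. Hence $P_a$ annihilates a nonzero vector of $L$, while it fixes the nonzero vector $P_av\in L$.

We first find an involution that preserves $F$. The group $H=C_G(c)$ is nontrivial by (v), and preserves $F$ by Lemma~\ref{lem:face}. For a generic $u$ close to $c$, the function $\langle c,\cdot\rangle$ attains its maximum on $\orbit(u)$ exactly on $Hu$. So $\co Hu$ is a face of $\co\orbit(u)$ with more than one vertex, and the flip $h$ of one of its edges is an involution in $H$.

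Next we show that the flip of at least one edge of $F$ preserves $F$. As $h$ fixes no vertex, it acts on the polygon $F$ either as the symmetry in a line or as the half-turn about $c$. In the first case the line meets the relative interior of an edge, and $h$ is the flip of this edge. In the second case take any edge $[v,av]$ of $F$. Since $P_av\in L$, we have $(I+h)P_av=0$. Genericity gives $(I+h)P_a=0$, and transposition gives $P_a(I+h)=0$. Thus $a$ fixes $c=(v+hv)/2$, and $aF=F$.

Now let $[v,av]$ be an edge with $aF=F$, and let $[v,bv]$ be the other edge of $F$ at $v$. By the first paragraph $P_aP_bv\in\R P_av$, so $P_aP_b\in\R P_a$ by \eqref{eq:rigid}. In particular $P_aP_b$ is symmetric, which means that $a$ and $b$ commute. Hence $b$ permutes the vertices $v,av,bv,abv$ of $F$. They affinely span the plane of $F$, so $bF=F$. The four edges
\[
[v,av],\qquad a[v,bv],\qquad b[v,av],\qquad [v,bv]
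\]
form a closed cycle. They are therefore all the edges of $F$, and each has flip $a$ or $b$.
\end{proof}

\begin{lemma}\label{lem:split}
The group $G$ is generated by the central symmetries of mutually orthogonal subspaces.
\end{lemma}
\begin{proof}
We use induction on the order of $G$. If $G$ is nontrivial, take a generic $x$ and an edge $[x,ax]$ of $\co\orbit(x)$. The linear space parallel to a polytope is spanned by the directions of any one edge and of the two-dimensional faces containing it. (Project along the edge: it becomes a vertex, and these faces become the edges at that vertex.) Lemma~\ref{lem:twoface} thus gives $P_agx\in\R P_ax$ for all $g\in G$, and $P_ag\in\R P_a$ by \eqref{eq:rigid}. After transposition this says that every element of $G$ acts as $\pm I$ on the range $E$ of $P_a$.

Consequently $G=\{I,a\}\times G'$, where $a$ is the central symmetry of $E$ and $G'$ fixes $E$ pointwise. The groups $G'$ and $G$ have the same restriction to $E^\perp$, so $G'$ satisfies (v). The induction hypothesis applies to $G'$, and the subspaces it provides lie in $E^\perp$.
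\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
By Theorem~\ref{thm:criterion} and Lemma~\ref{lem:reduction}, $G$ is a Schur--Ostrowski group if and only if $\Gamma$ satisfies (v). Necessity is then Lemma~\ref{lem:split} applied to $\Gamma$. Conversely, let $\Gamma$ be generated by the central symmetries $I-2P_i$ of mutually orthogonal subspaces. Then $\co\Gamma x$ is a translate, by a fixed vector, of the box $\sum_i[-P_ix,P_ix]$. A face of positive dimension has a whole nondegenerate segment $[-P_ix,P_ix]$ among its factors, and $I-2P_i$ is a nontrivial symmetry of that face.
\end{proof}

The case of trivial $\Gamma$ shows that the class of functions in \cite{ER} cannot be enlarged within the lower semicontinuous ones.

\begin{corollary}
Let $f:\R^n\to\R_{+\infty}$ be lower semicontinuous and invariant under a finite reflection group. Then \eqref{eq:lewis} holds for all $x$ and $y$ if and only if $f$ is Schur convex.
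\end{corollary}
\begin{proof}
By Lemma~\ref{lem:chamber} we have $\langle\check x,\check y\rangle=m(x,y)$, so \eqref{eq:lewis} implies \eqref{eq:aligned}, and Theorem~\ref{thm:finite} applies. The other direction is the result of \cite{ER}.
\end{proof}

\begin{remark}
Every orthogonal involution is the central symmetry of a subspace, so $G$ is a Schur--Ostrowski group whenever $|G:W|\le2$. An example is the group generated by the coordinate permutations and $-I$, which for $n\ge3$ is not a reflection group. Another is the group of order eight on $\R^3$ generated by the sign changes of $x_1,x_2$ and by $x\mapsto(x_2,x_1,-x_3)$. Here the face of $\co\orbit((2,1,1))$ exposed by $(2,0,-1)$ is the trapezium with vertices $(2,\pm1,1)$ and $(1,\pm2,-1)$. Thus (v) is strictly weaker than the requirement that every face be the convex hull of an orbit of a subgroup, which holds for the polar orbitopes of \cite{BGH}.
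\end{remark}

\subsection{Permutation groups and polar groups}

\begin{corollary}
A transitive group of permutations of the coordinates of $\R^n$ is a Schur--Ostrowski group if and only if it is $S_n$, or the group $S_{n/2}\wr S_2$ of all permutations that preserve a partition into two equal parts.
\end{corollary}
\begin{proof}
Both groups have $|G:W|\le2$. Conversely, the reflections in a permutation group are transpositions, so $W$ is the product of the symmetric groups of its orbits on the indices. These orbits are permuted by $G$; call them blocks. If two involutions move the same index $i$, their $(-1)$-eigenspaces contain vectors $e_i-e_j$ and $e_i-e_k$, which are not orthogonal. The generators of $\Gamma$ in Theorem~\ref{thm:finite} therefore have disjoint supports, and a $G$-orbit of blocks has at most two elements. By transitivity there is either one block, or two that are interchanged by $G$.
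\end{proof}

A compact group is \emph{polar} if some subspace $\Sigma$ meets all orbits, and does so orthogonally. The elements preserving $\Sigma$ induce a finite group $G_\Sigma$ on it, called the Weyl group. When $G$ is disconnected, $G_\Sigma$ need not be generated by reflections.

\begin{corollary}
A polar group $G$ is a Schur--Ostrowski group if and only if $G_\Sigma$ is one of the groups in Theorem~\ref{thm:finite}.
\end{corollary}
\begin{proof}
For $x\in\Sigma$ the orthogonal projection of $\co Gx$ to $\Sigma$ is $\co G_\Sigma x$ \cite[Proposition~2]{Gichev}. Hence the two majorisations agree on $\Sigma$. As $\Sigma$ meets every orbit, one has a gap if and only if the other does.
\end{proof}

\section{Multivariate majorisation}\label{sec:multi}

A closed group $G\subset O(n)$ acts on $\R^{n\times k}$ by left multiplication. For the symmetric group this gives the usual multivariate majorisation. We say that \emph{the criterion holds for $k$ columns} if this action is that of a Schur--Ostrowski group.

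The linear span $\mathcal A$ of the matrices $g-I$, $g\in G$, is closed under products and transposition. Put
\[
\widehat G=O(n)\cap(I+\mathcal A)\supset G .
\]
By Wedderburn's theorem there is an orthogonal decomposition
\begin{equation}\label{eq:blocks}
\R^n=V_0\oplus\bigoplus_{i\geq1}\F_i^{\,d_i\times n_i},\qquad \F_i\in\{\R,\mathbb C,\mathbb H\},
\end{equation}
in which $V_0$ is the fixed subspace of $G$, and $\mathcal A$ consists of all maps that vanish on $V_0$ and multiply the $i$th block on the left by a matrix in $\F_i^{\,d_i\times d_i}$. So $\widehat G$ is a product of groups $O(d_i)$, $U(d_i)$ and $Sp(d_i)$. The convex hull of each of these consists of all contractions. Hence majorisation for $\widehat G$ is given by $z_0=x_0$ and the Loewner inequalities $z_i^*z_i\le x_i^*x_i$. Passing to $k$ columns only replaces $V_0$ by $V_0^k$ and $n_i$ by $kn_i$.

\begin{theorem}\label{thm:multi}
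Let $G\subset O(n)$ be closed and let $k\ge1$.
\begin{itemize}
\item[(i)] If $G$ and $\widehat G$ have the same orbits on $\R^{n\times k}$, then the criterion holds for $k$ columns.
\item[(ii)] If the criterion holds for $2k$ columns, then $G$ and $\widehat G$ have the same orbits on $\R^{n\times k}$.
\item[(iii)] The criterion holds for every number of columns if and only if $G=\widehat G$.
\end{itemize}
\end{theorem}

The proof rests on the next lemma, which exploits the fact that transfers are symmetric matrices. Let $\mathfrak g$ be the Lie algebra of $G$, so that $\mathfrak gx$ is the tangent space to $\orbit(x)$ at $x$.

\begin{lemma}\label{lem:skew}
Let $G$ be a Schur--Ostrowski group, and let $J$ be a skew-symmetric matrix commuting with $G$. If $Jx\perp\mathfrak gx$, then $Jx\perp\orbit(x)$.
\end{lemma}
\begin{proof}
The orbit $M=\orbit(x)$ is a compact submanifold. Choose $\varepsilon>0$ such that the nearest point map $p$ onto $M$ is single-valued and smooth within distance $2\varepsilon$ of $M$, and $p(u+v)=u$ whenever $v$ is normal to $M$ at $u$ and $\|v\|\le\varepsilon$. Since $M$ lies on a sphere about the origin, the last identity implies $u+v\in K(u)$. We claim that
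\begin{equation}\label{eq:close}
\varepsilon\,\dist(w,M)\le\|x\|^2-\|w\|^2\qquad\text{for all } w\preceq x .
\end{equation}
Indeed, let $u\in M$ be nearest to $w$, put $v=w-u$, and suppose that $d=\|v\|>0$. Then $u+\varepsilon v/d\in K(u)$, so $\langle u+\varepsilon v/d,v\rangle\le0$, that is,
\[
\varepsilon d\le-\langle u,v\rangle=\tfrac12\big(\|x\|^2-\|w\|^2+d^2\big).
\]
As $d^2\le\|x\|^2-\|w\|^2$ by \eqref{eq:variance}, the claim follows.

Define $\phi(w)=\langle Jp(w),w\rangle$ near $M$. This function vanishes on $M$, and $\phi(u+v)=\langle Ju,v\rangle$ for small $v$ normal at $u\in M$. By hypothesis and equivariance $Ju$ is itself normal at $u$, so $\nabla\phi(u)=Ju$ on $M$. Therefore
\begin{equation}\label{eq:form}
\nabla\phi(w)-Jw=O(\dist(w,M)).
\end{equation}

Fix $g\in G$ and put $z=x+\delta(gx-x)$ with $\delta>0$ small, so that $\|x\|^2-\|z\|^2=O(\delta)$. By Theorem~\ref{thm:criterion}~(vi), a point of $M$ is joined to $z$ by a path in $\co M$ consisting of at most $n$ segments of the form $[u,Tu]$, $T=(1-t)I+t\pi_H$. The norm does not increase along the path, so by \eqref{eq:close} the path stays within $O(\delta)$ of $M$. Its length is $O(\delta^{1/2})$, because
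\[
\|u-Tu\|^2\le(2t-t^2)\|u-\pi_Hu\|^2=\|u\|^2-\|Tu\|^2 .
\]
Moreover $\langle Jw,u-\pi_Hu\rangle=0$ for $w\in[u,Tu]$, since $J$ is skew-symmetric and commutes with $\pi_H$. Integrating $\nabla\phi$ along the path and using \eqref{eq:form}, we obtain $\phi(z)=O(\delta^{3/2})$. On the other hand $\phi(z)=\delta\langle Jx,gx\rangle+O(\delta^2)$. Hence $\langle Jx,gx\rangle=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:multi}]
In (i) and (ii) we may replace $\R^n$ by $\R^{n\times k}$ and assume that $k=1$.

For (i), let $z\prec x$ with respect to $\widehat G$, so that $z_i=a_ix_i$ with contractions $a_i$. Put $w_0=x_0$ and $w_i=\big((I+a_i^*a_i)/2\big)^{1/2}x_i$. Then $w_i^*w_i$ is the average of $z_i^*z_i$ and $x_i^*x_i$, so $z\prec w\prec x$. Thus there are no gaps.

For (ii), fix $x\in\R^n$ and let $y\perp\mathfrak gx$. On pairs consider $J(u,v)=(-v,u)$. For $\xi\in\mathfrak g$ we have $\langle J(x,y),(\xi x,\xi y)\rangle=-2\langle y,\xi x\rangle=0$. Lemma~\ref{lem:skew} gives
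\[
0=\langle J(x,y),(gx,gy)\rangle=\langle y,(g\transp-g)x\rangle\qquad\forall g\in G .
\]
The matrices $g\transp-g$ span the skew-symmetric part of $\mathcal A$, which is the Lie algebra of $\widehat G$. The orbits of $x$ under $G$ and $\widehat G$ therefore have the same dimension, and so $G^0x=\widehat G^0x$ for the identity components.

The other components are handled by a determinant argument, of the kind used to study divisibility of quantum channels \cite{WC}. Let $u\in\widehat G$. The affine hull of $G$ is $I+\mathcal A$, and $\pi_G\in\ri\co G$ because Haar measure has full support. Thus $(1-\varepsilon)\pi_G+\varepsilon u\in\co G$ for some $\varepsilon>0$, and by Theorem~\ref{thm:criterion}~(vi), which also holds for one column,
\[
\big((1-\varepsilon)\pi_G+\varepsilon u\big)x=T_r\cdots T_1gx .
\]
All these matrices lie in $I+\mathcal A$. Consider a block of \eqref{eq:blocks} with $\F_i=\R$. If $x_i$ has rank $d_i$, we may cancel it and get $\varepsilon u_i=(T_r)_i\cdots(T_1)_ig_i$. Transfers are positive semidefinite, so $g_i^{-1}u_i\in SO(d_i)$. If $x_i$ has smaller rank, it is fixed by a reflection in $O(d_i)$, and $O(d_i)x_i=SO(d_i)x_i$. The complex and quaternionic factors of $\widehat G$ are connected. Hence $g^{-1}ux\in\widehat G^0x=G^0x$, and $ux\in Gx$.

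Statement (iii) follows from (i) and (ii), since the orbits of $I\in\R^{n\times n}$ are the groups themselves.
\end{proof}

For an irreducible group two columns already impose a severe restriction, and for connected groups this restriction is exact.

\begin{corollary}\label{cor:two}
Let $G\subset O(n)$, $n\ge2$, be closed, connected and irreducible. The criterion holds for two columns if and only if $G$ is transitive on the unit sphere.
\end{corollary}
\begin{proof}
By irreducibility \eqref{eq:blocks} reduces to a single block $\F^{\,d\times1}$, so $\widehat G$ is transitive on the sphere. Necessity now follows from Theorem~\ref{thm:multi}~(ii).

For the converse we use the classification of Montgomery, Samelson and Borel \cite[Chapter~7]{Besse}. The connected transitive groups are
\begin{itemize}
\item[(a)] $U(d)$ and $Sp(d)$ for $d\geq1$;
\item[(b)] $SO(n)$ for $n\ge3$, $G_2\subset SO(7)$, $Spin(7)\subset SO(8)$, and $SU(d)$ for $d\ge3$;
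\item[(c)] $Sp(d)U(1)$ and $Sp(d)Sp(1)$ for $d\ge2$, and $Spin(9)\subset SO(16)$.
\end{itemize}
The groups in (a), as well as $O(n)$, satisfy $G=\widehat G$. The groups in (b) are transitive on orthonormal pairs (in the complex sense for $SU(d)$), so on pairs they have the same orbits as $O(n)$ or $U(d)$.

For the groups in (c), Gorodski and Lytchak \cite[Table~1 and Section~3]{GL} show that the orbit space of the unit sphere of $\R^{n\times2}$ is isometric to a quarter of a round sphere of radius $1/2$ and dimension $3$ or $4$. The distance between the orbits of unit vectors $x,y$ is $\arccos m(x,y)$. Hence $m\ge0$, and there is a map $x\mapsto u(x)=(a,b,c)$ of $\R^{n\times2}$ onto the cone $D=\R^j\times\R_+\times\R_+$, $j\in\{2,3\}$, such that
\[
\tau(x):=\|u(x)\|=\|x\|^2,\qquad 2m(x,y)^2=\tau(x)\tau(y)+\langle u(x),u(y)\rangle .
\]
Write $\Delta$ for the value at $x$ minus the value at $z$. Then $z\preceq x$ if and only if $\Delta\tau+\langle\Delta u,e\rangle\ge0$ for all unit vectors $e\in D$, that is,
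\begin{equation}\label{eq:quarter}
\Delta\tau\ge\big\|\big(\Delta a,\ \min(\Delta b,0),\ \min(\Delta c,0)\big)\big\| .
\end{equation}

Let $z\prec x$. If $\Delta b,\Delta c\ge0$, put $v=a$. Otherwise we may assume that $\Delta b<0$, and we put $v=(a,b)$. In both cases $\Delta\tau\ge\|\Delta v\|$. On the segment from $(\tau,v)(z)$ to $(\tau,v)(x)$ we have $\tau\ge\|v\|$, so $\tau^2-\|v\|^2$ is nondecreasing along it. At the endpoints this quantity is the sum of the squares of the coordinates of $u$ omitted from $v$. In particular $\Delta c\geq0$ in the second case too. Take the midpoint $(\tau,v)$ of the segment, and choose the omitted coordinates between their values at $z$ and at $x$ so that $\|u\|=\tau$. By \eqref{eq:quarter}, a point $w$ with this value of $u$ satisfies $z\prec w\prec x$. Thus there are no gaps.
\end{proof}

For example, let $U(d)$ act on Hermitian matrices by similarity, with $d\geq2$. It fixes the scalar matrices and is irreducible on the traceless ones, where it is transitive on the sphere only for $d=2$. Condition \eqref{eq:aligned} therefore characterises the Schur convex functions of a pair of Hermitian matrices when $d=2$, while for every $d\ge3$ it is satisfied by an invariant polynomial that is not Schur convex.

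\end{document}
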